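# Tight Bounds for Non-Adaptive Quantum Estimation of the Number of Defective Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a non-adaptive *quantum* group testing algorithm needs $\Omega(\epsilon^{-2}\log(1+\epsilon^2n))$ tests to estimate the number of defective items among $n$ to within a factor $1+\epsilon$, $0<\epsilon\le1$, with probability at least $2/3$. The tests may be in superposition and entangled with each other. This extends the lower bounds of Bshouty and of Bshouty, Cheung, Harcos, Hatami and Ostuni for randomized algorithms and constant $\epsilon$. A classical algorithm matches the bound.

We also find the leading constant for the mean squared error of the logarithm of the estimate. With $s$ non-adaptive quantum tests, where $s/\ln n\to\infty$ and $s=n^{o(1)}$, the optimal worst-case value is $(1+o(1))\ln n/(8s)$. For classical algorithms it is at least $2-o(1)$ times as large.

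**Keywords and phrases:** Group Testing, Estimation, Defective Items, Quantum Query Complexity

## 1 Introduction

In group testing, an unknown set $I$ of *defective items* is hidden in a set $X$ of $n$ items. A *test* (*query*) is a set $Q\subseteq X$, and its answer tells whether $Q$ meets $I$. The model goes back to Dorfman's work on blood screening [12].

In some applications, such as measuring infection rates in insect populations [23, 24], only the size of $I$ matters. A *$\lambda$-estimate* of this size is an integer $D$ with $|I|\le D\le\lambda|I|$. For constant $\lambda$ and constant failure probability, an *adaptive* algorithm finds one with $O(\log\log n)$ queries [8, 14]. A *non-adaptive* algorithm must ask all its queries at once.

Damaschke and Sheikh Muhammad [11] conjectured that non-adaptive randomized algorithms need $\Omega(\log n)$ queries. Bshouty [5] proved the bound $\Omega(\log n/\log\log n)$, as did Ron and Tsur [22] independently. After an improvement in [6], Bshouty, Cheung, Harcos, Hatami and Ostuni [9] settled the conjecture. They proved the bound $\Omega(\log_\lambda n)$ for all $\lambda=1+\Omega(1)$.

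These results concern classical queries, and quantum queries can be much stronger in group testing [2, 4]. Ambainis, Belovs, Regev and de Wolf [1] distinguish $|I|\le k$ from $|I|\ge(1+\epsilon)k$ with $O(\epsilon^{-1/2})$ adaptive quantum queries, where classical sampling uses $O(\epsilon^{-2})$. It is therefore natural to ask whether the non-adaptive lower bound survives quantum queries, and with what dependence on $\epsilon$.

In this paper we show that every non-adaptive quantum algorithm that finds a $\lambda$-estimate with probability at least $2/3$ asks $\Omega(S(n,\lambda))$ queries, where

$$
S(n,\lambda)=\begin{cases}\epsilon^{-2}\ln(1+\epsilon^2n)&\text{if }\lambda=1+\epsilon,\ 0<\epsilon\le1,\\ 1+\log_\lambda n&\text{if }\lambda>2.\end{cases}
$$

This holds for all $n$ and $\lambda>1$, with an absolute constant (Theorem 4). Randomized algorithms are a special case, and they attain the bound (Theorem 8). So at this confidence, quantum queries save at most a constant factor, whatever the accuracy. The same method shows that the gap problem of [1] needs $\Omega(\epsilon^{-2})$ non-adaptive quantum queries when $240/\epsilon^2\le k\le n/6$ (Corollary 5).

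For mean squared error our method gives the exact constant. Let the *risk* of an algorithm with a real output $D\in[1,n]$ be

$$R=\max_{I\ne\emptyset}\mathbf E\big[(\ln D-\ln|I|)^2\big].$$

If $s/\ln n\to\infty$ and $s=n^{o(1)}$, then the least risk of a non-adaptive quantum algorithm with $s$ queries is

$$(1+o(1))\frac{\ln n}{8s}$$

(Theorems 6 and 11). It is attained without entanglement between queries. In the same range, randomized algorithms have risk at least $(1-o(1))\ln n/(4s)$. We do not determine how the quantum complexity grows when the failure probability tends to zero.

The case $\lambda>2$ follows from the known argument for non-adaptive quantum ordered search [19, 20]. For small $\epsilon$ that argument gives only about $\epsilon^{-1}\log n$. Our main work is the second factor $1/\epsilon$ and the constant.

We use several earlier ideas. That a query is informative at only a few scales of $|I|$ underlies [5, 9] and is the theme of [7]. Fisher information averaged over scales appears in [21]. Bounding quantum Fisher information through a purification is a method of quantum metrology [13, 16], and keeping the random input in a Fourier basis resembles the recording technique of [25]. Parallel quantum counting with single-item queries is studied in [10]. In our problem the queries overlap arbitrarily and depend on the same random set, so they are not independent uses of a noisy channel. The new step is an inequality (Lemma 3) showing that their contributions are nevertheless bounded by a sum over the individual queries.

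Section 2 contains definitions and two lemmas. Section 3 proves the lower bound for $\lambda$-estimation, and Section 4 the lower bound on the risk. Section 5 gives the matching algorithms.

## 2 Preliminary Results

Let $X=[n]$ and $d=|I|$. We write $\mathcal O_I(Q)=1$ if $Q\cap I\neq\emptyset$, and $\mathcal O_I(Q)=0$ otherwise. An algorithm *$\lambda$-estimates* the number of defective items if, for every $I$, it outputs a $\lambda$-estimate with probability at least $2/3$. We count only queries. Seed spaces are finite and Hilbert spaces are finite-dimensional.

The quantum oracle maps $|Q,b\rangle$ to $|Q,b\oplus\mathcal O_I(Q)\rangle$. A *non-adaptive quantum algorithm with $s$ queries* prepares a state $\psi$, independent of $I$, on $s$ such registers and a workspace. It applies the oracle once to each register and measures the resulting state $\psi_I$. Since the workspace is arbitrary, we may assume that $\psi$ is pure and the measurement is projective.

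Write the answer qubits in the basis $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. The oracle fixes $|Q,+\rangle$ and multiplies $|Q,-\rangle$ by $(-1)^{\mathcal O_I(Q)}$. Call a query *active* if its answer qubit is $|-\rangle$. For a list $T$ of subsets of $X$, let $\psi_T$ be the component of $\psi$ in which the list of active queries is $T$. These components are orthogonal, and

$$\psi_I=\sum_T\chi_T(I)\,\psi_T,\qquad\text{where }\chi_T(I)=\prod_{Q\in T}(-1)^{\mathcal O_I(Q)}.\tag{1}$$

The mean number of active queries is $\bar s=\sum_T\|\psi_T\|^2|T|\le s$.

A randomized algorithm with seed $\sigma$ corresponds to the state $\sum_\sigma\sqrt{\mathbf{Pr}[\sigma]}\,|\sigma\rangle|Q_1(\sigma),0\rangle\cdots|Q_s(\sigma),0\rangle$, measured in the standard basis. For this state $\bar s=s/2$.

For an orthogonal projection $\Pi$ and unit vectors $a,b$ we have

$$|\langle a,\Pi a\rangle-\langle b,\Pi b\rangle|\le\|a-b\|.\tag{2}$$

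Indeed, with the unitary $U=2\Pi-1$, twice the left side equals $|\langle a-b,Ua\rangle+\langle b,U(a-b)\rangle|$.

For $\theta\in\mathbb R$ put $p=e^\theta/(1+e^\theta)$. Under $\mathbf E_\theta$, each item is defective independently with probability $p$. Let $\xi_i$ be the indicator of $i\in I$. For a real function $f$ of $I$, let $\partial_if=f|_{\xi_i=1}-f|_{\xi_i=0}$. The *biased Fourier transform* of $f$ is the vector $F_\theta f$, indexed by the sets $A\subseteq X$, with entries

$$(F_\theta f)(A)=\mathbf E_\theta\Big[f\prod_{i\in A}\frac{\xi_i-p}{\sqrt{p(1-p)}}\Big].$$

Parseval's identity says that $\langle F_\theta f,F_\theta g\rangle=\mathbf E_\theta[fg]$. To an algorithm we attach the curve

$$\Psi(\theta)=\sum_T\psi_T\otimes F_\theta\chi_T.$$

Operators on the algorithm's space act on the first factor. In Sections 2 to 4, a prime denotes the derivative in $\theta$.

▶ **Lemma 1.** *For every operator $M$ on the algorithm's space, $\langle\Psi(\theta),M\Psi(\theta)\rangle=\mathbf E_\theta\langle\psi_I,M\psi_I\rangle$. In particular $\|\Psi(\theta)\|=1$. Moreover,*

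$$\|\Psi'(\theta)\|^2=\sum_T\|\psi_T\|^2\,\|(F_\theta\chi_T)'\|^2.$$

**Proof.** By (1) and Parseval's identity, both sides of the first equation equal $\sum_{T_1,T_2}\langle\psi_{T_1},M\psi_{T_2}\rangle\mathbf E_\theta[\chi_{T_1}\chi_{T_2}]$. The last equation holds because the $\psi_T$ are orthogonal. ◀

The next identity is a discrete relative of the isometry formula for the Skorokhod integral.

▶ **Lemma 2.** *Let $f$ take values in $\{-1,1\}$, and let $u_i$ be the indicator that changing $\xi_i$ changes $f$. Then*

$$\|(F_\theta f)'\|^2=p(1-p)\sum_i\mathbf E_\theta[u_i]+p^2(1-p)^2\sum_{i\ne j}\mathbf E_\theta[\partial_ju_i\cdot\partial_iu_j].$$

**Proof.** For one variable $\xi$ and any real function $g$,

$$F_\theta g=\big((1-p)g(0)+pg(1),\ \sqrt{p(1-p)}\,\partial g\big).$$

Since $p'=p(1-p)$,

$$(F_\theta g)'=\big(p(1-p)\,\partial g,\ \tfrac12(1-2p)\sqrt{p(1-p)}\,\partial g\big)=F_\theta\big(\tfrac12|\xi-p|\,\partial g\big).$$

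The transform in $n$ variables is the $n$-th tensor power of this one. By the product rule, $(F_\theta f)'$ is the transform of $\frac12\sum_i|\xi_i-p|\,\partial_if$.

As $f$ is $\pm1$-valued, $\partial_if=2(2\xi_i-1)u_if$. Hence the last function equals $f\sum_iu_i(\xi_i-p)$, and Parseval's identity gives

$$\|(F_\theta f)'\|^2=\mathbf E_\theta\Big[\Big(\sum_iu_i(\xi_i-p)\Big)^2\Big].$$

Expand the square. Since $u_i$ does not depend on $\xi_i$, the $i$-th diagonal term is $p(1-p)\mathbf E_\theta[u_i]$.

For $i\ne j$, condition on all variables except $\xi_i$ and $\xi_j$. Then $u_i(\xi_j-p)$ depends only on $\xi_j$ and has mean $p(1-p)\partial_ju_i$. Likewise $u_j(\xi_i-p)$ depends only on $\xi_i$ and has mean $p(1-p)\partial_iu_j$. The two are independent, and their product is the $(i,j)$ term. ◀

## 3 Lower Bound for Quantum Algorithms

We first describe the idea. By Lemma 1, measuring $\Psi(\theta)$ gives the output distribution of the algorithm on a random set of about $pn$ defective items. An algorithm with accuracy $\epsilon$ therefore forces $\Psi$ to move a constant distance whenever $\theta$ moves by a suitable multiple of $\epsilon$. Its speed is then of order at least $1/\epsilon$ on average, over a range of $\theta$ of length about $\ln(\epsilon^2n)$.

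On the other hand, each query contributes at most $2$ to the integral of the squared speed. Lemma 2 has a term for every pair of items, so one might expect a contribution from every pair of queries. This does not happen, because the oracle produces a *parity* of answers. Two items then interact only if a single query contains both.

▶ **Lemma 3.** *For every non-adaptive quantum algorithm, $\|\Psi'(\theta)\|^2\le\bar s$ for all $\theta$, and*

$$\int_{-\infty}^{\infty}\|\Psi'(\theta)\|^2\,d\theta\le2\bar s.$$

**Proof.** Fix $T$ and apply Lemma 2 to $f=\chi_T$. Changing $\xi_i$ changes the answer to $Q$ exactly when $i\in Q$ and $Q\cap I\subseteq\{i\}$. So $u_i$ is the parity of the number of such $Q$ in $T$. By the union bound,

$$\sum_i\mathbf E_\theta[u_i]\le\sum_{Q\in T}|Q|(1-p)^{|Q|-1}.$$

Changing $\xi_j$ can change this parity only if some $Q\in T$ satisfies $i,j\in Q$ and $Q\cap I\subseteq\{i,j\}$. Also $|\partial_ju_i\cdot\partial_iu_j|\le1$. Therefore

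$$\sum_{i\ne j}\mathbf E_\theta[\partial_ju_i\cdot\partial_iu_j]\le\sum_{Q\in T}|Q|(|Q|-1)(1-p)^{|Q|-2}.$$

Lemma 2 now gives

$$\|(F_\theta\chi_T)'\|^2\le\sum_{Q\in T}\phi_{|Q|}(p),\qquad\text{where }\phi_z(p)=(1-p)^z\big(pz+p^2z(z-1)\big).$$

With $\mu=pz$ we have $\phi_z(p)\le(\mu+\mu^2)e^{-\mu}\le1$. Further, $\phi_0=0$, and for $z\ge1$ the substitution $d\theta=dp/(p(1-p))$ gives

$$\int_{-\infty}^\infty\phi_z\,d\theta=\int_0^1(1-p)^{z-1}\big(z+pz(z-1)\big)\,dp=1+\frac{z-1}{z+1}<2.$$

Both claims follow from Lemma 1 by averaging over $T$ with the weights $\|\psi_T\|^2$. ◀

▶ **Theorem 4.** *Let $n\ge1$ and $\lambda>1$. Every non-adaptive quantum algorithm that $\lambda$-estimates the number of defective items asks $s=\Omega(S(n,\lambda))$ queries, where the implied constant is absolute.*

**Proof.** First let $\lambda=1+\epsilon$ with $0<\epsilon\le1$, and suppose that $\epsilon^2n\ge10^6$. Put

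$$H=\Big\lfloor\frac{\ln(\epsilon^2n/384)}{4\epsilon}\Big\rfloor,\qquad\theta_k=-4k\epsilon\quad(0\le k\le H).$$

The corresponding probabilities $p_k$ satisfy $p_k\le1/2$ and $p_kn\ge ne^{\theta_k}/2\ge192/\epsilon^2$. Whenever $pn\ge192/\epsilon^2$, Chebyshev's inequality gives

$$\mathbf{Pr}_\theta\big[\,\big||I|-pn\big|>\epsilon pn/4\,\big]\le\frac{16}{\epsilon^2pn}\le\frac1{12}.\tag{3}$$

So under $\theta_k$, with probability at least $\frac23\cdot\frac{11}{12}>\frac35$, the output lies in

$$J_k=\big[(1-\epsilon/4)p_kn,\ (1+\epsilon)(1+\epsilon/4)p_kn\big].$$

The ratio of the endpoints of $J_k$ is less than $e^{2\epsilon}$. For $\theta\le0$ we have $(\ln p)'=1-p\ge1/2$, and so $p_{k-1}/p_k\ge e^{2\epsilon}$. Hence $J_k$ and $J_{k-1}$ are disjoint.

The event $D\in J_k$ thus has probability at least $3/5$ under $\theta_k$ and at most $2/5$ under $\theta_{k-1}$. By Lemma 1, inequality (2) and the Cauchy–Schwarz inequality,

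$$\frac1{25}\le\|\Psi(\theta_{k-1})-\Psi(\theta_k)\|^2\le4\epsilon\int_{\theta_k}^{\theta_{k-1}}\|\Psi'(\theta)\|^2\,d\theta.$$

Summing over $k=1,\dots,H$ and using Lemma 3, we get $H/25\le8\epsilon s$. Since $\epsilon^2n\ge10^6$, we have $H\ge\ln(1+\epsilon^2n)/(16\epsilon)$. Therefore

$$s\ge\frac{\ln(1+\epsilon^2n)}{3200\,\epsilon^2}.$$

Next suppose that $\epsilon^2n<10^6$, and note that $S(n,1+\epsilon)\le n$. If $n\ge10^6$, the algorithm also has the weaker accuracy $1000/\sqrt n$, and the bound just proved gives $s=\Omega(n)$. If $n<10^6$, it suffices that $s\ge1$, which is needed to tell $\emptyset$ from $X$.

Finally let $\lambda>2$. Here we follow the argument for ordered search [19, 20]. Put $\beta=\lfloor\lambda\rfloor+1\le\lambda^2$ and $H=\lfloor\log_\beta n\rfloor$. Consider the chain $I_{-1}=\emptyset$ and $I_k=[\beta^k]$ for $0\le k\le H$. Consecutive sets have no common $\lambda$-estimate, so (2) gives $\|\psi_{I_k}-\psi_{I_{k-1}}\|\ge1/3$.

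Along the chain each answer changes at most once, so each $\chi_T$ changes sign at most $s$ times. By (1),

$$\frac{H+1}9\le\sum_{k=0}^H\|\psi_{I_k}-\psi_{I_{k-1}}\|^2\le4s.$$

As $H+1\ge\max\{1,\frac12\log_\lambda n\}$, the theorem follows. ◀

The pointwise part of Lemma 3 shows that the speedup in [1] requires adaptivity.

▶ **Corollary 5.** *Let $0<\epsilon\le1$ and $240/\epsilon^2\le k\le n/6$. A non-adaptive quantum algorithm that distinguishes $|I|\le k$ from $|I|\ge(1+\epsilon)k$ with probability at least $2/3$ asks at least $1/(400\epsilon^2)$ queries.*

**Proof.** Choose $\theta_1,\theta_2$ so that $p_1n=k/(1+\epsilon/4)$ and $p_2n=(1+\epsilon)k/(1-\epsilon/4)$. Then $p_1n\ge192/\epsilon^2$, $p_2\le1/2$ and $p_2/p_1<e^{2\epsilon}$. Hence $\theta_2-\theta_1\le4\epsilon$.

By (3), the acceptance probabilities under $\theta_1$ and $\theta_2$ differ by at least $1/5$. By (2) and Lemmas 1 and 3, $1/5\le\|\Psi(\theta_2)-\Psi(\theta_1)\|\le4\epsilon\sqrt s$. ◀

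## 4 Lower Bound for the Mean Squared Error

We now combine Lemma 3 with the integration by parts that proves the van Trees inequality [17].

▶ **Theorem 6.** *Let $s\ge\ln n$ and $s=n^{o(1)}$. Every non-adaptive quantum algorithm with $s$ queries has risk*

$$R\ge(1-o(1))\frac{\ln n}{8s}.$$

*Every non-adaptive randomized algorithm with $s$ queries has risk at least $(1-o(1))\ln n/(4s)$.*

**Proof.** Consider the interval $[\ln(s^3/n),-\ln s]$, of length $\Lambda=\ln(n/s^4)=(1-o(1))\ln n$. All integrals below are over this interval.

Let $a(\theta)$ vanish at the two endpoints, equal a constant $h$ at distance at least $1$ from them, and be linear in between. Choose $h>0$ so that $\int a^2=1$. Then $h^2\le1/(\Lambda-2)$ and $\int a'^2=2h^2$.

Put $\Phi=a\Psi$. Since $\|\Psi\|=1$, we have $\operatorname{Re}\langle\Psi,\Psi'\rangle=0$. So Lemma 3 gives

$$\int\|\Phi'\|^2=\int\big(a'^2+a^2\|\Psi'\|^2\big)\le\frac{2(\bar s+1)}{\Lambda-2}.$$

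Let $M$ be the Hermitian operator whose value on each outcome of the measurement is $\ln(D/n)$. The function $\langle\Phi,(M-\theta)\Phi\rangle$ vanishes at the endpoints, and its derivative is $2\operatorname{Re}\langle\Phi',(M-\theta)\Phi\rangle-a^2$. Hence

$$1=2\int\operatorname{Re}\langle\Phi',(M-\theta)\Phi\rangle\le2\Big(\int\|\Phi'\|^2\Big)^{1/2}\Big(\int a^2\|(M-\theta)\Psi\|^2\Big)^{1/2}.$$

By Lemma 1, $\|(M-\theta)\Psi\|^2=\mathbf E_\theta[(\ln(D/n)-\theta)^2]$. So some $\theta$ in the interval satisfies

$$\mathbf E_\theta\big[(\ln(D/n)-\theta)^2\big]\ge\frac{\Lambda-2}{8(\bar s+1)}.\tag{4}$$

For this $\theta$ we have $pn\ge s^3/2$. By the Chernoff bound, $\big||I|-pn\big|\le pn/s$ except with probability at most $2e^{-s/6}$. When this inequality holds, $I\ne\emptyset$ and

$$|\ln(|I|/n)-\theta|\le\frac2s+\ln(1+e^\theta)\le\frac3s.$$

When it fails, we use $|\ln(D/n)-\theta|\le\ln n\le s$. By Minkowski's inequality, the square root of the left side of (4) is at most

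$$\sqrt R+3/s+\sqrt2\,se^{-s/12}=\sqrt R+o\big(\sqrt{\ln n/s}\big).$$

The theorem follows, since $\bar s\le s$ in general and $\bar s=s/2$ for randomized algorithms. ◀

## 5 Upper Bounds

We first give classical algorithms that match Theorem 4. They use standard ideas from [5, 15, 18], and we include proofs to cover all values of the parameters. We then give the quantum algorithm that matches Theorem 6. Throughout this section $y=\ln d$.

### 5.1 Classical algorithms

▶ **Lemma 7.** *Let $W\ge1$ and $\tau>0$. There is a non-adaptive randomized algorithm with $\lceil(W+1)/\tau\rceil$ queries and output $\tilde y\in[0,W]$ such that, if $y\in[0,W]$, then for all $\kappa>0$,*

$$\mathbf{Pr}\big[\,|\tilde y-y|>10\tau+5\sqrt{\kappa\tau}\,\big]\le2e^{-\kappa}.$$

*In particular, if also $\tau\le1$, then $\mathbf E[(\tilde y-y)^2]=O(\tau)$ and $\mathbf E[(\tilde y-y)^4]=O(\tau^2)$, with absolute constants.*

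**Proof.** Let $t_j=j\tau-1$ for $1\le j\le J=\lceil(W+1)/\tau\rceil$. Query $j$ contains each item independently with probability $1-\exp(-e^{-t_j})$. The answers are independent, and answer $j$ is $1$ with probability $\pi(y-t_j)$, where $\pi(x)=1-\exp(-e^x)$.

Let $Z$ be the sum of the answers and let $m(x)=\sum_j\pi(x-t_j)$. Output the point $\tilde y\in[0,W]$ for which $m(\tilde y)$ is closest to $Z$. As $m$ is continuous and increasing, $|m(\tilde y)-m(y)|\le|Z-m(y)|$.

By monotonicity, $\tau m(x)$ is within $\tau$ of $\int_{-1}^{t_J}\pi(x-t)\,dt$. For $x\in[0,W]$, the derivative of this integral in $x$ is at least $\pi(1)-\pi(0)>0.3$. Therefore

$$0.3\,|\tilde y-y|\le2\tau+\tau|Z-\mathbf EZ|.\tag{5}$$

The log-odds $\ell_j=\ln(\exp(e^{y-t_j})-1)$ of the answers are at least $\tau$ apart, because $\ln(\exp(e^x)-1)$ has derivative at least $1$. Let $K(z)=\ln\mathbf E[e^{zZ}]$, and let $\zeta$ have the logistic distribution, $\mathbf{Pr}[\zeta\le x]=1/(1+e^{-x})$. Then $K'(z)=\sum_j\mathbf{Pr}[\zeta\le\ell_j+z]$.

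An interval of length $|z|$ contains at most $1+|z|/\tau$ of the $\ell_j$. Hence $|K'(z)-K'(0)|\le1+|z|/\tau$, and so $K(z)\le z\mathbf EZ+|z|+z^2/(2\tau)$. Markov's inequality with $z=\pm\sqrt{2\kappa\tau}$ gives

$$\mathbf{Pr}\big[|Z-\mathbf EZ|>1+\sqrt{2\kappa/\tau}\big]\le2e^{-\kappa}.$$

Together with (5) this proves the tail bound. The moment bounds follow by integration. ◀

▶ **Theorem 8.** *For all $n\ge1$ and $\lambda>1$, there is a non-adaptive randomized algorithm that $\lambda$-estimates the number of defective items with $O(S(n,\lambda))$ queries.*

**Proof.** The query $X$ detects $I=\emptyset$, so assume $d\ge1$. Let $w=\ln\lambda$. From a value $\hat y$ with $|\hat y-y|\le w/2$ we obtain the $\lambda$-estimate $\lfloor e^{\hat y+w/2}\rfloor$.

For $\lambda\ge2$, apply Lemma 7 with $W=\max\{1,\ln n\}$, $\tau=w/1000$ and $\kappa=3$. This uses $O(1+\log_\lambda n)$ queries and fails with probability less than $1/10$.

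Now let $\lambda=1+\epsilon<2$, and put $m=\lceil C/\epsilon^2\rceil$ for a large constant $C$. If $m\ge n$, test every item separately. Otherwise, ask the queries of the algorithm for $\lambda=2$, and call its output, capped at $n$, $D_0$.

In parallel, for each $0\le\ell\le\lceil\log_2(n/m)\rceil$, query $m$ pools formed as follows. Independently, each item is kept with probability $2^{-\ell}$ and, if kept, joins a uniformly random pool. The total number of queries is $O(S(n,\lambda))$, because $S(n,\lambda)\ge\ln(1+n)$.

Condition on a correct value of $D_0$, and take the least $\ell$ with $D_0\le2^\ell m$. Put $a=2^{-\ell}/m$ and $x=ad$. Then $x\le1$, and $x>1/4$ unless $\ell=0$. The number $Z$ of positive pools at level $\ell$ has mean $\mu(d)$, where $\mu(t)=m(1-(1-a)^t)$.

Resampling one defective item changes $Z$ by at most $1$. It changes $Z$ with probability at most $2\cdot2^{-\ell}$, and with probability at most $2d/m$ if $\ell=0$. In both cases the Efron–Stein inequality gives $\operatorname{Var}Z\le4mx^2$.

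For $t\in[d/2,2d]$ we have $t\mu'(t)\ge mat\,e^{-2at}\ge e^{-4}mx/2$. So $\mu(de^{\pm w/2})$ differs from $\mu(d)$ by $\Omega(mxw)$. By Chebyshev's inequality, $\hat y=\ln\mu^{-1}(Z)$ is defined and within $w/2$ of $y$, except with probability $O(1/(mw^2))$. This is at most $1/10$ for large $C$. ◀

### 5.2 A quantum algorithm with the optimal constant

We use Fourier sampling, which was applied to group testing in [2], here in a biased basis. For $0<a\le1$ let

$$|\omega\rangle=\sqrt{1-a}\,|0\rangle+\sqrt a\,|1\rangle,\qquad|\omega^\perp\rangle=\sqrt a\,|0\rangle-\sqrt{1-a}\,|1\rangle.$$

An *$a$-sample* applies the oracle to $|\omega\rangle^{\otimes n}|-\rangle$, where the $n$ qubits encode $Q$. It measures each of these qubits in the basis $\{\omega,\omega^\perp\}$ and returns the number $k$ of outcomes $\omega^\perp$.

For $x\in\mathbb R$ and $\mu=e^x$, define a distribution on the non-negative integers by

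$$P_x(0)=(1-2e^{-\mu})^2,\qquad P_x(k)=4e^{-2\mu}\mu^k/k!\quad(k\ge1).$$

▶ **Lemma 9.** *For every $d\ge1$, the distribution of an $a$-sample is within total variation distance $O(a)$ of $P_{\ln(ad)}$, with an absolute constant.*

**Proof.** The oracle multiplies $|Q\rangle$ by $2\cdot\mathbf 1[Q\cap I=\emptyset]-1$. So the state after the query is

$$2(1-a)^{d/2}\,|0\rangle^{\otimes I}|\omega\rangle^{\otimes(X\setminus I)}-|\omega\rangle^{\otimes n}.$$

Let $b$ be the binomial distribution with parameters $d$ and $a$. Since $|0\rangle=\sqrt{1-a}\,|\omega\rangle+\sqrt a\,|\omega^\perp\rangle$, the sample is $0$ with probability $(1-2b(0))^2$, and it is $k\ge1$ with probability $4b(0)b(k)$.

Replacing $b$ by the Poisson distribution of mean $ad$ gives $P_{\ln(ad)}$. This Poisson distribution is within total variation distance $a$ of $b$ [3], and the lemma follows. ◀

The estimator uses a smooth approximation of the score function of $P_x$.

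▶ **Lemma 10.** *For every $\eta>0$ there are $B$ and a function $g(x,k)$ that is smooth in $x$, zero for $|x|\ge B$ and independent of $k$ for $k>B$, such that for all real $u$,*

$$\int\sum_kg(x,k)P_{x+u}(k)\,dx=u+O(u^2),\qquad\int\sum_kg(x,k)^2P_{x+u}(k)\,dx\le\frac{1+\eta}8+O(|u|).$$

*Both integrands are Lipschitz in $x$, uniformly in $u$. The constants depend only on $\eta$.*

**Proof.** Work in the $L^2$ space of the measure $P_x(k)\,dx$ on pairs $(x,k)$. The score $\rho(x,k)=\frac{\partial}{\partial x}\ln P_x(k)$ is defined almost everywhere. It equals $k-2\mu$ for $k\ge1$, and $P_x(0)\rho(x,0)^2=16\mu^2e^{-2\mu}$. Hence

$$\|\rho\|^2=\int4e^{-2\mu}\sum_{k\ge0}(k-2\mu)^2\frac{\mu^k}{k!}\,dx=\int_0^\infty4(\mu+\mu^2)e^{-\mu}\,\frac{d\mu}\mu=8.$$

Approximate $\rho$ in norm by a function $h$ that is smooth in $x$ and has compact support in $(x,k)$. Put $h_0(x,k)=h(x,k)-\sum_jh(x,j)P_x(j)$. This centering is an orthogonal projection that fixes $\rho$, so $\|h_0-\rho\|\le\|h-\rho\|$. Let $g=h_0/\langle h_0,\rho\rangle$. If the approximation is close enough, then $\|g\|^2\le(1+\eta)/8$.

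As $g$ does not depend on $k$ for large $k$, and each $P_x$ has total mass $1$, both integrands can be written using only finitely many of the functions $P_{x+u}(k)$. Each of these has bounded derivatives of every order. This gives the Lipschitz property and bounds the first two derivatives of the integrals in $u$.

At $u=0$, the first integral is $0$ and has derivative $\langle g,\rho\rangle=1$, while the second is $\|g\|^2$. Taylor's theorem finishes the proof. ◀

Fix $0<\eta<1/4$, and take $g$ and $B$ from Lemma 10. Put $L=\ln n$ and $\tau=L/((1-2\eta)s)$. The following algorithm asks all the queries of steps 1 to 3 at once.

> **Algorithm 1**
>
> 1. Run Lemma 7 with $W=L$ and spacing $\tau/\eta$. Call the output $\tilde y$.
> 2. Run Lemma 7 with $W=3\ln s$ and spacing $\eta\tau$. Call the output $\check y$.
> 3. For $j=0,\dots,\lceil(L+B)/\tau\rceil$, take an $e^{-j\tau}$-sample $k_j$.
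> 4. If $\tilde y\le2\ln s$, output $D=e^{\check y}$.
> 5. Otherwise let $\hat y=\tilde y+\tau\sum_jg(\tilde y-j\tau,k_j)$, and output the point $D\in[1,n]$ closest to $e^{\hat y}$.

▶ **Theorem 11.** *If $s/\ln n\to\infty$ and $s=n^{o(1)}$, then there is a non-adaptive quantum algorithm with at most $s$ queries and risk at most $(1+o(1))\ln n/(8s)$.*

**Proof.** Fix $\eta$ and let $n$ be large. Constants in $O(\cdot)$ may depend on $\eta$. We have $1/s\le\tau=o(1)$.

Steps 1, 2 and 3 ask $(\eta+o(1))L/\tau$, $o(L/\tau)$ and $(1+o(1))L/\tau$ queries, respectively. The second count uses $\ln s=o(L)$. The total is at most $s$, because $(1+\eta)(1-2\eta)<1$.

Fix $I\ne\emptyset$. We bound the contributions of steps 4 and 5 to $\mathbf E[(\ln D-y)^2]$ separately.

*Step 4.* If $y\le3\ln s$, then by Lemma 7 the contribution is at most $C\eta\tau$, with $C$ absolute. If $y>3\ln s$, then step 4 is used only when $|\tilde y-y|>\ln s$. By Lemma 7 this has probability at most $2\exp(-(\ln s)^2/100)$. The squared error is at most $L^2\le s^2$, so the contribution is $o(\tau)$.

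*Step 5.* Condition on a value $\tilde y>2\ln s$, and put $u=y-\tilde y$ and $x_j=\tilde y-j\tau$. The points $x_j$ form a grid of spacing $\tau$ that covers $[-B,B]$. Only the $O(1/\tau)$ indices with $|x_j|<B$ affect $\hat y$, and these satisfy $e^{-j\tau}\le1/s\le\tau$.

For these indices, Lemma 9 shows that the distribution of $k_j$ is within $O(\tau)$ of $P_{x_j+u}$. The samples are independent of each other and of $\tilde y$, and $g$ is bounded. Comparing Riemann sums with the integrals of Lemma 10, we get

$$\mathbf E[\hat y\mid\tilde y]=\tilde y+u+O(u^2+\tau)=y+O(u^2+\tau)$$

and

$$\operatorname{Var}[\hat y\mid\tilde y]\le\tau\Big(\frac{1+\eta}8+O(|u|+\tau)\Big).$$

Restricting the output to $[1,n]$ does not increase the error. By Lemma 7, $\mathbf E|u|=O(\sqrt\tau)$ and $\mathbf E[u^4]=O(\tau^2)$. So step 5 contributes at most $(1+\eta)\tau/8+O(\tau^{3/2})$.

All these bounds are uniform in $I$. Therefore

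$$R\le\Big(\frac{1+\eta}8+C\eta+o(1)\Big)\frac{\ln n}{(1-2\eta)s}.$$

Letting $\eta$ tend to $0$ sufficiently slowly proves the theorem. ◀
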